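\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Worst-case limits of domain decomposition and parallel solvers
for discrete Hamilton--Jacobi equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel solvers for discrete Hamilton--Jacobi equations alternate subdomain
solves with exchanges of interface data. One would like the number of exchanges
to depend at most polylogarithmically on the mesh size $h$. We prove that, in
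the worst case, no method achieves this for the standard upwind discretization
of the eikonal equation $|Dv|=l$ in dimension three. The slowness $l$ may be
taken arbitrarily close to $1$, but it varies on the scale of the grid. An
algorithm that finds the discrete solution within $h^2$ in polylogarithmically
many rounds must communicate as many bits as there are nodes, up to logarithmic
factors. On a fixed decomposition, with messages of the size of the interface,
it needs $h^{-1/9}$ rounds up to such factors. We also show that finding this
discrete solution within $h^2$ is P-hard for Lipschitz $l$. For discounted
max-min schemes with bounded data in dimension $d\ge2$, on a fixed decomposition
and with interface-sized messages, the optimal worst-case number of rounds is
$h^{-1/2}$ up to logarithmic factors. The parallel Howard's algorithm attains it
when the interface has thickness $\sqrt h$.
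\end{abstract}

\section{Introduction}

\emph{Howard's algorithm} solves a discrete Bellman equation by alternating the
evaluation and the improvement of a policy. On each fixed grid it is a
semismooth Newton method and converges superlinearly \cite{BMZ}. Its linear
systems are large, and this led Festa \cite{Festa} to a parallel version in
which Howard's algorithm runs on subdomains and an auxiliary problem on the
interface passes information between them.

That paper asks for the rate of the outer iteration, and suggests that it may
remain superlinear. It also identifies the passage of information between
threads as the main obstacle. Behind this lies a question that does not depend
on the particular method. Is there \emph{any} choice of transmission conditions,
coarse space or acceleration for which a few exchanges of interface data suffice
on every grid?

We answer this in the negative, for the worst case. Each thread is allowed
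unlimited computation and arbitrary messages, which all other threads can read.
Let $N$ be the number of nodes. Our main result, Theorem~\ref{t:eik}, concerns
the upwind scheme for $|Dv|=l$ in the three-dimensional unit cube, with
$|l-1|\le\mu$ for a fixed small $\mu$. Up to logarithmic factors, reaching the
discrete solution within $h/r$ in $r\le h^{-1/4}$ rounds requires $N/r^8$ bits
of communication. Thus a method with polylogarithmically many rounds essentially
has to send the whole problem. Theorem~\ref{t:P} shows that, for the same scheme
with Lipschitz $l$, computing the discrete solution within $h^2$ is P-hard.
Unless $\mathrm{NC}=\mathrm P$, it cannot be done in polylogarithmic time on
polynomially many processors. For discounted max-min problems with bounded data,
Theorem~\ref{t:mm} determines the trade-off between rounds and communication up
to logarithmic factors, for up to about $h^{-1/2}$ rounds. All these statements
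concern the discrete equations, and the hard data depend on $h$.

Domain decomposition for Bellman equations goes back to Sun \cite{Sun} and to
Camilli, Falcone, Lanucara and Seghini \cite{CFLS}. Later methods include
\cite{CCFP,CV,YS}. The fast marching \emph{algorithm} \cite{Ts,Se} is often
described as inherently sequential \cite{CV,YS}; our bounds concern the system
that it solves. The communication lower bounds for stencil computations in
\cite{SCKD,SS} apply to schedules of a prescribed computation. The bound of
Shihab \cite{Sh} for dynamic programming applies to messages between
neighbouring machines and is at most the diameter of their network, so it does
not constrain two threads or a global coarse problem. Papadimitriou and
Tsitsiklis \cite{PT} proved that the exact solution of general Markov decision
problems is P-complete, while deterministic ones are in NC.

As is usual for bounds on rounds (see \cite{NW,ACK}), we reduce from pointer
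chasing. The difficulty is that a Bellman scheme is concave and nonexpansive.
It cannot amplify a signal, and an average used as a logical gate, as in
\cite{PT}, halves it. A direct reduction therefore gives only an exponentially
small tolerance. We avoid this loss by representing a pointer by the graph of a
polynomial, an idea borrowed from interactive proofs \cite{LFKN,GKR}. We then
show that shallow grooves in a plane wave make the upwind scheme carry out the
resulting computation. The sharp max-min bound needs a stronger communication
estimate. We prove it by adapting to arbitrary messages the pebbling arguments
used with random oracles in cryptography \cite{DNW,MMV}.

Section~\ref{s:2} fixes the schemes and the notion of parallel solver.
Section~\ref{s:3} gives the upper bound and the two constructions.
Section~\ref{s:4} proves the results on the eikonal equation.
Section~\ref{s:5} treats semi-Lagrangian schemes and max-min problems.

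\section{Discrete equations and parallel solvers}\label{s:2}

We consider discretizations of
\[
\lambda v+H(x,Dv)=0\ \text{ in }\Omega=(0,1)^d,\qquad v=g\ \text{ on }\partial\Omega ,
\]
on the grid $h\{0,\dots,n\}^d$, where $h=1/n$, $N=(n+1)^d$ and $d\ge2$. The
discrete solution $V$ equals $g$ at the boundary nodes. Logarithms are in base
$2$, and $n$ is always sufficiently large. The positive constants $c,C$ and the
threshold on $n$ depend only on $d$, $\lambda$ and the fixed format of the data.

\begin{example}[Upwind eikonal scheme]\label{ex:1}
For $d=3$, $\lambda=0$ and $H=|Dv|-l(x)$ with $l>0$, the scheme of Rouy and
Tourin \cite{RT} is
\begin{equation}\label{U}
\sum_{i=1}^3\big(\partial_iV(x)\big)^2=h^2l(x)^2,\qquad
\partial_iV(x):=\Big(V(x)-\min_\pm V(x\pm he_i)\Big)_+ .
\end{equation}
It has a unique solution, which fast marching computes. We shall use its
comparison principle: a subsolution $V_1$ and a supersolution $V_2$ with
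$V_1\le V_2$ on the boundary satisfy $V_1\le V_2$ everywhere. Indeed, for
$0<t<1$ an interior maximum of $tV_1-V_2$ would give
$t\,\partial_iV_1\ge\partial_iV_2$ for all $i$, which is impossible; now let
$t\to1$.
\end{example}

\begin{example}[Discounted Bellman and max-min schemes]\label{ex:2}
Fix $\lambda>0$ and finite control sets $\cA,\cB$ with $|\cA|\ge2$. With
$\beta=1-\lambda h$, consider
\begin{equation}\label{M}
V(x)=\min_{a\in\cA}\max_{b\in\cB}\Big\{h\,l(x,a,b)
+\beta\sum_{|x'-x|_\infty\le h}p(x,x',a,b)V(x')\Big\}.
\end{equation}
Here $p(x,\cdot,a,b)$ is a probability vector, $|l|,|g|\le1$, and the data of one
node are given by $O(\log n)$ bits. The semi-Lagrangian scheme for a dynamics
$f$ with $|f|_\infty\le1$ is obtained by taking for $p$ the multilinear
interpolation weights at $x+hf(x,a,b)$. The Bellman case is $|\cB|=1$.
\end{example}

Split $\{0,\dots,n\}$ into $S$ intervals whose lengths differ by at most one,
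where $2\le S\le n$. This divides the grid into $S^d$ subdomains, each assigned
to a thread. The \emph{interface} $\Gamma$ consists of the nodes at
$|\cdot|_\infty$-distance $h$ from another subdomain. Its size $m$ is of order
$Sn^{d-1}$.

\begin{definition}\label{d:solver}
In a \emph{parallel solver} each thread initially knows the data at its own
nodes. In each \emph{round}, every thread writes a self-delimiting message on a
common board. The message is an arbitrary function of its data, of the earlier
rounds and of shared random bits. The solver has \emph{$r$ rounds, $B$ bits and
tolerance $\epsilon$} for a class of data if, for all data in the class, at most
$B$ bits are written in total, and after $r$ rounds, with probability at least
$2/3$, all threads return $V$ at their own nodes within $\epsilon$.
\end{definition}

This covers any transmission condition, any coarse problem and any local
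nonlinear solver, provided that what is transmitted is counted in bits.

\section{Domain Decomposition and information passing}\label{s:3}

\subsection{Parallel Howard's algorithm with a thick interface}

We begin with the upper bound against which the max-min lower bound will be
measured. Let $\Gamma_\rho$ be the set of nodes within $|\cdot|_\infty$-distance
$\rho h$ of $\Gamma$. Table~\ref{PHA} is the algorithm of \cite{Festa} with
$\Gamma_\rho$ in place of $\Gamma$ in the sequential step. Its analysis is the
usual one for overlapping Schwarz methods.

\begin{table}[ht]
\hrule\smallskip
\centerline{\sc Parallel Howard's Algorithm with thickness $\rho$}
\smallskip\hrule\medskip
Post the data of $\Gamma_\rho$ and initialize the values on $\Gamma$ to $0$.
Iterate:
\begin{enumerate}
\item[1)] \emph{(Parallel step)} Each thread solves \eqref{M} at its nodes
outside $\Gamma$, with the values on $\Gamma$ frozen, and posts its values on
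$\Gamma_{\rho+1}\setminus\Gamma_\rho$.
\item[2)] \emph{(Sequential step)} One thread solves \eqref{M} on $\Gamma_\rho$,
with these values frozen, and posts the values on $\Gamma$.
\end{enumerate}
End with a local solve as in step 1.
\medskip\hrule
\caption{Pseudo-code of the thick-interface algorithm}\label{PHA}
\end{table}

\begin{proposition}\label{p:upper}
For $1\le r\le\sqrt n$, the class of Example~\ref{ex:2} has a deterministic
solver with $r$ rounds, tolerance $h^3$ and
$B\le C\frac{S}{r+S}N\log^2n$ bits.
\end{proposition}

\begin{proof}
If $r\le S$, post all the data in one round. Otherwise use Table~\ref{PHA} and
round the posted values with error at most $\eta=\lambda h^4/4$. At a node where
\eqref{M} is solved, the error is at most $\beta$ times the largest error in its
stencil. Hence a solve does not increase the maximal error. Applying the same
inequality $\rho+1$ times in step 2 shows that one iteration changes the error
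$e$ on $\Gamma$ to at most $\beta^{\rho+1}e+2\eta$. After $j$ iterations the
error is at most $C\beta^{\rho j}+h^3/2$. Take $j=\lfloor(r-1)/2\rfloor$ and
$\rho=\lceil Cn\log n/r\rceil$. Since $|\Gamma_\rho|\le C\rho m$ and
$|\Gamma_{\rho+1}\setminus\Gamma_\rho|\le Cm$, we post at most
$Cm(\rho+r)\log n\le C(SN/r)\log^2n$ bits.
\end{proof}

\subsection{Following a pointer with minima and averages}

The lower bounds pass through a simple machine.

\begin{definition}
A \emph{mesh program} runs on a $(d-1)$-dimensional box of cells. Each cell has
$s$ registers with values in $[0,1]$, initially $0$ or $1$. There are two kinds
of step.
\begin{itemize}
\item In a \emph{local step}, each cell may overwrite one of its registers with
the minimum or the average of two of its registers. The two may coincide, which
gives a copy. Each cell has its own instruction.
\item A \emph{transfer} is specified by a direction $\pm e_i$ and a set $I$ of
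register indices. Every cell that has a neighbour in that direction replaces
each register $j\in I$ by its minimum with register $j$ of that neighbour.
\end{itemize}
The \emph{schedule} consists of the initial values, the kind of each step and
the transfers. The \emph{depth} is the largest number of averages along a chain
of dependent instructions.
\end{definition}

Let $Y=\{1,\dots,|Y|\}$, and let two players, Alice and Bob, hold
$f_A,f_B:Y\to Y$. Put $\omega_0=1$, $\omega_t=f_A(\omega_{t-1})$ for odd $t$,
and $\omega_t=f_B(\omega_{t-1})$ for even $t$. We use the following theorem of
Mao, Yang and Zhang \cite[Corollary 1.3]{MYZ}, which sharpens \cite{NW,Ye}.
\begin{itemize}
\item[\bf(PC)] A randomized protocol with $T-1$ alternating messages, Alice
speaking first, that finds the parity of $\omega_T$ with error probability at
most $1/3$ communicates at least $c|Y|/T$ bits.
\end{itemize}

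\begin{proposition}\label{p:pointer}
Let $q$ be the power of two in $[2dT\log n,4dT\log n)$, let $q^2\le\ell\le n$,
and let $|Y|=\ell^{d-1}\lfloor\ell/q\rfloor$. For all $f_A,f_B$ there is a mesh
program on $2\ell\times\ell\times\dots\times\ell$ cells, with $O(q^2)$ registers
per cell, $O(T\ell)$ steps and depth at most $T\log q$, such that:
\begin{enumerate}
\item the schedule does not depend on $f_A,f_B$, and the instructions in the
first and second half of the box depend only on $f_A$ and on $f_B$ respectively;
\item the final registers of any one cell, known within $1/5$, determine
$\omega_T$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\omega\in Y$ let $P_\omega\in\F_q[X]$ have the binary digits of $\omega$ as
coefficients. Its degree is at most $d\log n$. Two different such polynomials
therefore agree on a fraction at most $1/(2T)$ of $\F_q$. We say that a block
$v\in[0,1]^{\F_q\times\F_q}$ \emph{encodes $\omega$ with margin $\gamma$} if
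$v=0$ on the graph of $P_\omega$ and $v\ge\gamma$ elsewhere. Given such a block
and $f:Y\to Y$, set
\[
\bar v_{\omega'}=\frac1q\sum_{\xi\in\F_q}v\big(\xi,P_{\omega'}(\xi)\big),\qquad
v'(\xi,\zeta)=\min\Big(\{1\}\cup\{\bar v_{\omega'}:P_{f(\omega')}(\xi)=\zeta\}\Big).
\]
Then $\bar v_\omega=0$, and $\bar v_{\omega'}\ge\gamma(1-\frac1{2T})$ for
$\omega'\ne\omega$. Hence $v'$ encodes $f(\omega)$ with margin
$\gamma(1-\frac1{2T})$.

Each cell has two blocks, a constant register $1$ and $q$ scratch registers.
Initially the first block encodes $\omega_0$ with margin $1$. Stage $t$ applies
the map $v\mapsto v'$ with $f=f_A$ or $f_B$, as follows. All cells fill their
second block with ones, in $q^2\le\ell$ steps. Each cell in the half belonging
to $f$ then treats its own $\lfloor\ell/q\rfloor$ elements $\omega'$ of $Y$. It
computes $\bar v_{\omega'}$ by a balanced tree of averages and takes the minimum
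of this number into the $q$ registers on the graph of $P_{f(\omega')}$. This
takes at most $2\ell$ steps. Finally, $2\ell$ transfers of the second block in
each direction give every cell the minimum over all cells, which is $v'$. The
two blocks then exchange roles.

Each stage adds $\log q$ to the depth. After $T$ stages the margin is at least
$(1-\frac1{2T})^T\ge\frac12$. An approximation within $1/5$ thus identifies the
graph of $P_{\omega_T}$, and so $\omega_T$.
\end{proof}

\subsection{Running a program in the upwind scheme}

The next result is the link with the eikonal equation. The amplitude of the
signal depends only on the depth of the program, and not on its length.

\begin{proposition}\label{p:embed}
Let $d=3$, $0<\mu\le1/2$ and $g(x)=x_3$. Consider a mesh program with at most
$k$ cells per side, at most $k$ steps, $s$ registers per cell and depth at most
$D\ge1$. Assume that
\[
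k\sqrt s\,\log n\le c\sqrt\mu\,n .
\]
Then there are $l$ with $|l-1|\le\mu$ and numbers $\delta>0$ and
$\sigma\ge c\sqrt\mu/D$ with the following properties.
\begin{enumerate}
\item The cells correspond to adjacent columns of nodes parallel to $e_3$. Their
union has width at most $1/10$ and can be placed anywhere away from the lateral
boundary. In a column, $l$ depends only on the schedule and on the instructions
of that cell. Outside the columns it does not depend on the instructions.
\item For each register, with final value $v$, there is a node $x$ in the column
of its cell such that
\begin{equation}\label{read}
\big|V(x)-x_3+h\delta-h\sigma v\big|\le h\sigma/10 .
\end{equation}
The node $x$ and the numbers $\delta,\sigma$ do not depend on the instructions.
\end{enumerate}
\end{proposition}

\begin{proof}
We work in grid units. A node is $(y,z)$, with \emph{site}
$y\in\{0,\dots,n\}^2$ and \emph{layer} $z$, and $u=V/h$. Let $\delta$ be the
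largest power of two not exceeding $\sqrt\mu/10$. Let $\sigma$ be the largest
power of two not exceeding $c_0\delta/D$, where $c_0\le1/4$ is a small absolute
constant. Choose an integer $\tau\ge1/\delta$ of order $\delta^{-1}\log n$ with
$(1+\delta/4)^{-\tau}\le n^{-2}$, and put $\eta=\sigma n^{-2}$.

\emph{Step 1: a grooved plane wave.} We shall prescribe a function
$\chi(y,z)\in[0,1]$ that vanishes on the boundary of the cube and changes by $0$
or $\pm\delta$ from one layer to the next. Set
\[
U=z-\delta\chi,\qquad l^2=\sum_{i=1}^3(\partial_iU)^2 .
\]
Since $|\partial_3U-1|\le\delta^2$ and $\partial_1U,\partial_2U\le\delta$, we
have $|l-1|\le2\delta^2$.

A register is represented by a site with $\chi=1$ whose four neighbours have
$\chi=0$. The first $1/\delta$ layers create these sites. The next $\tau$ layers
load the initial values: $\chi$ is constant, and at the registers with initial
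value $1$ we replace $l=1$ by $l=1+\sigma/\tau\le1+\delta^2$. This is the only
exception to the definition of $l$, so $|l-1|\le\mu$.

Let $\psi(z)$ start at $0$, increase by $\sigma/\tau$ in each loading layer, and
be constant otherwise. Then $U$ is a subsolution and $U+\psi$ a supersolution.
By comparison,
\[
0\le w:=u-U\le\psi\le\sigma\le\delta/4 .
\]
In particular $\partial_3u=u(y,z)-u(y,z-1)$. At a register
$\partial_1u=\partial_2u=0$, so after loading $w$ equals $\sigma$ times its
initial value. In all later layers, subtracting the equations for $u$ and $U$
gives
\begin{equation}\label{evol}
w(y,z)-w(y,z-1)=\kappa\sum_{i=1,2}\big[(\partial_iU)^2-(\partial_iu)^2\big],
\qquad \kappa=\frac1{\partial_3U+\partial_3u}\in\Big[\frac13,1\Big].
\end{equation}
If $\chi(y,z)=1$, then $\partial_iU=0$ and $\partial_iu\le\sigma$ for $i=1,2$.
This yields the following rule.
\begin{itemize}
\item[\bf(R)] At a site with $\chi=1$, the value $w$ does not increase, and it
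decreases by at most $2\sigma^2$ per layer. It is constant if the four
neighbours have $\chi\le1/2$.
\end{itemize}

\emph{Step 2: operations.} An operation turns one or two registers, the
\emph{sources}, into one or two new registers, the \emph{targets}. We use three
arrangements.
\begin{itemize}
\item \emph{Move or split:} one source, with one adjacent target or with two
targets on opposite sides of it.
\item \emph{Minimum:} one target, with two sources on opposite sides of it.
\item \emph{Average:} one target, with two adjacent sources on different axes.
\end{itemize}
Let $K$ be the set of sources and targets. All other neighbours of $K$ keep
$\chi=0$. The operation has three phases.
\begin{itemize}
\item[(I)] At the targets $\chi$ goes from $0$ to $1/2$, and then waits for
$\tau$ layers.
\item[(II)] At the targets $\chi$ goes from $1/2$ to $1$.
\item[(III)] At the sources $\chi$ goes from $1$ to $0$.
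\end{itemize}
Let $w^*$ be the minimum of the initial values of $w$ at the sources, or their
mean in the case of an average. We claim that at the end every target satisfies
\begin{equation}\label{gate}
|w-w^*|\le
\begin{cases}
\eta&\text{for a move, a split or a minimum},\\
\eta+C\sigma^2/\delta&\text{for an average}.
\end{cases}
\end{equation}

For a target, call a lateral axis $i$ \emph{active} if it contains an adjacent
source, and let $w_i$ be the least value of $w$ at these sources. During the
wait and during phase II, the target satisfies
\begin{equation}\label{active}
\partial_iU=t,\qquad \partial_iu=(t+w-w_i)_+,\qquad t:=\delta(1-\chi),
\end{equation}
on the active axes. On an inactive axis both differences vanish. In phase I the
sources are constant by (R). During the wait $t=\delta/2$, and \eqref{evol}
reads
\begin{equation}\label{wait}
w(y,z)-w(y,z-1)=-\kappa\sum_{i\text{ active}}(w-w_i)(\delta+w-w_i),
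\end{equation}
with the right side evaluated in layer $z$.

Suppose first that one axis is active. By \eqref{wait}, $|w-w^*|$ is divided by
at least $1+\delta/4$ in each layer, so it is at most $\eta$ after phase I. In
phase II the least value at the sources stays at most $w^*$, by (R). If
$w(y,z)\ge w^*$ at a target, \eqref{active} therefore gives
$\partial_iu\ge\partial_iU$, and so $w(y,z)\le w(y,z-1)$. In phase III the
targets do not increase, by (R). This proves $w\le w^*+\eta$.

For the lower bound, consider a layer in which $\chi\ge1/2$ on all of $K$. The
neighbours outside $K$ lie above the sites of $K$, both for $U$ and for $u$, so
they do not contribute to the lateral differences. At a site where $w(\cdot,z)$
is minimal over $K$ we then have $\partial_iu\le\partial_iU$ for $i=1,2$. By
\eqref{evol}, $\min_Kw$ does not decrease. It therefore stays at least
$w^*-\eta$ until the sources reach $\chi=1/2$ in phase III. From then on the
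targets are constant by (R). This proves the first case of \eqref{gate}.

For an average, the right side of \eqref{wait} is
$-2\kappa\delta(w-w^*)+O(\sigma^2)$. Hence $|w-w^*|\le\eta+C\sigma^2/\delta$
after phase I. In phase II, \eqref{evol} and \eqref{active} give
\[
w(y,z)-w(y,z-1)=-4\kappa t\Big(w-\frac{w_1+w_2}2\Big)+O(\sigma^2),\qquad t\ge0,
\]
while $w_1,w_2$ change by $O(\sigma^2)$ per layer. Thus the distance from $w$ to
their mean grows by $O(\sigma^2)$ per layer at most. In phase III the target
changes by $O(\sigma^2)$ per layer. These two phases last $O(1/\delta)$ layers,
which completes the proof of \eqref{gate}. A register can also be discarded, by
taking its $\chi$ to $0$. By (R), registers not involved in an operation keep
their values exactly.

\emph{Step 3: layout.} Give each cell a square of side $O(\sqrt s)$, and put its
registers on a sublattice of spacing $20$, away from the edges of the square.
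The lines halfway between them are free lanes. In a local step, split off a copy
of each operand, bring the copies together along the lanes, combine them, and
move the result to the place of the discarded register. This takes $O(\sqrt s)$
operations, all at distance at least $2$ from the edges. We pad these steps to a
common duration. In a transfer, split all the registers concerned
simultaneously, shift the copies into the lanes, translate them rigidly by one
cell, and take the minima. This also takes $O(\sqrt s)$ operations and depends
only on the schedule. After the last step, read the registers and discard them.

The construction uses $O(k\sqrt s\,\tau)$ layers and has width $O(k\sqrt s)$.
It fits in the grid by hypothesis. Since $l$ at a node depends only on $\chi$ in
its stencil and on the loading, assertion 1 follows. Minimum and mean are
nonexpansive in the maximum norm, and a chain contains at most $n$ operations,
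of which at most $D$ are averages. By \eqref{gate}, a register with final value
$v$ satisfies
\[
|w-\sigma v|\le n\eta+CD\sigma^2/\delta\le(1/n+Cc_0)\,\sigma\le\sigma/10
\]
when $c_0$ is small. At that node $U=z-\delta$, so this is \eqref{read}.
\end{proof}

\section{Performances of parallel eikonal solvers}\label{s:4}

We can now bound the performance of every solver in the sense of
Definition~\ref{d:solver}.

\begin{theorem}\label{t:eik}
There are absolute constants $c>0$ and $n_0$ with the following property. Let
$n\ge n_0$, $0<\mu\le1/2$, $r\ge1$ and $(r\log n)^4\le c\sqrt\mu\,n$. Consider
the three-dimensional scheme \eqref{U} with $g=x_3$ and all $l$ such that
$|l-1|\le\mu$. Every solver for this class with $r$ rounds, $B$ bits and
tolerance $\epsilon\le c\sqrt\mu\,h/(r\log n)$ satisfies
\[
B\ge\frac{\mu^{3/2}N}{(r\log n)^8}.
\]
In particular this holds for $\epsilon=h^2$.
\end{theorem}

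\begin{proof}
Choose a plane of the decomposition that is orthogonal to $e_1$ and has
$1/4\le x_1\le3/4$. Alice simulates the threads on one side and Bob those on the
other. Take $T=2r+2$ in Proposition~\ref{p:pointer}, so that $q$ is of order
$r\log n$, and take
\[
\ell=\big\lfloor c_1\sqrt\mu\,n/(r\log n)^2\big\rfloor .
\]
The program has $k=O(T\ell)$ and $s=O(q^2)$. For small $c_1$ it satisfies the
hypothesis of Proposition~\ref{p:embed}. For $c$ small in terms of $c_1$ we also
have $\ell\ge q^2$. The depth is at most $T\log q\le Cr\log n$, so
$\epsilon\le h\sigma/10$ if $c$ is small.

Place the two halves of the program on the two sides of the plane. Each player
can then compute $l$ on his or her side without communication. They run the
solver, using one message each per round. With probability at least $2/3$,
\eqref{read} gives Alice the final registers of one of her cells within $1/5$.
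She deduces $\omega_T$ and announces its parity. This protocol has $2r+1=T-1$
messages and at most $B+1$ bits. By (PC),
\[
B+1\ge c_2\frac{\ell^3}{qT}\ge c_3\frac{\mu^{3/2}N\log n}{(r\log n)^8}
\]
with absolute $c_2,c_3>0$. The middle term tends to infinity with $n$, because
$\ell\ge q^2$. The conclusion follows for large $n$.
\end{proof}

\begin{remark}\label{r:cons}
Fix $\mu$ and $S$, and suppose that a solver with tolerance $h^2$ posts
$m\log^{O(1)}n$ bits per round on average. Since $m=O(n^2)$,
Theorem~\ref{t:eik} gives
\[
r\ge h^{-1/9}/\log^{O(1)}(1/h).
\]
The same proof applies to a cube cut into two halves. Consider now any iteration
whose steps use $\log^{O(1)}n$ such rounds. Examples are the outer loop of
\cite{Festa}, with or without a coarse problem of interface size, and a
nonlinear multigrid V-cycle with a Jacobi-type smoother. No such iteration
satisfies an error bound $C\vartheta^j$ after $j$ steps with $C$ and
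$\vartheta<1$ uniform in $h$ and $l$. Still less can it be uniformly
superlinear. The conclusion persists for $l$ in a bounded set of
$C^{0,\alpha}$ with $0<\alpha<2/3$. Indeed, for $\mu=h^\alpha$ the nodal values
satisfy $|l(x)-l(x')|\le2|x-x'|^\alpha$, and $\mu^{3/2}N$ exceeds $m$ by a power
of $n$.
\end{remark}

The same construction limits algorithms that use no decomposition at all. We
need the following theorem of Goldwasser, Kalai and Rothblum \cite{GKR}.
\begin{itemize}
\item[\bf(IP)] Every language in P has a public-coin interactive proof, with
completeness and soundness errors at most $1/3$, whose verifier runs in
logarithmic space and polynomial time.
\end{itemize}

\begin{theorem}\label{t:P}
Fix a rational $\alpha\in(0,1]$. The following problem is P-hard under
logarithmic-space reductions. Given the grid in dimension three, rational nodal
values of $l^2$ with $|l-1|\le h^\alpha$, and a node $x$, approximate within
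$h^{1+\alpha}$ the solution $V(x)$ of \eqref{U} with $g=x_3$. In particular, for
$\alpha=1$ the tolerance is $h^2$ and $l$ has Lipschitz constant at most $2$.
\end{theorem}

\begin{proof}
Fix a language in P and its verifier from (IP), equipped with a clock. For a
given input, attach to each configuration the least probability of rejection
that a prover can achieve from it. The coins are public, so the prover knows the
configuration. The attached value is therefore a minimum of two later values
when a bit of the prover is read, an average when a coin is tossed, and a copy
at a deterministic step. At the final configurations it is $0$ or $1$.

Ordering the configurations by decreasing time gives a program on one cell with
$s$ registers and at most $s$ steps, where $s$ is polynomial in the input
length. One register ends with $v\le1/3$ if the input is in the language, and
with $v\ge2/3$ otherwise.

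Apply Proposition~\ref{p:embed} with $k=D=s$ and $\mu=h^\alpha$, where $n$ is
the least power of two exceeding $(Cs)^{\lceil6/\alpha\rceil}$. Its hypothesis
holds, and $\sigma\ge ch^{\alpha/2}/s>15h^\alpha$. By \eqref{read}, $V(x)$ lies
below or above $x_3-h\delta+h\sigma/2$ according to the two cases, at distance
at least $h\sigma/15>h^{1+\alpha}$. The position of every register in every
layer is an explicit function of the current instruction and a few counters.
Thus the rational numbers $l^2$ can be written in logarithmic space.
\end{proof}

\begin{remark}
Shortest path distances in a graph can be computed in polylogarithmic parallel
time by repeated min-plus squaring. Fast marching and Dijkstra's algorithm have
almost the same description, but by Theorem~\ref{t:P} the problems that they
solve have different parallel complexity, unless $\mathrm{NC}=\mathrm P$. The
difference comes from the averaging at nodes with several upwind neighbours.
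\end{remark}

\section{Extensions and Special Cases}\label{s:5}

For the schemes of Example~\ref{ex:2} the lower bounds hold in every dimension
$d\ge2$ and with a constant tolerance. For max-min problems they become sharp.

\subsection{Semi-Lagrangian schemes}

In this section a local step may also use the maximum of two registers, when
$|\cB|\ge2$.

\begin{proposition}\label{p:sl}
A mesh program with $s$ registers per cell and $k$ steps can be run by a
semi-Lagrangian scheme \eqref{M} with $l=0$ and $g\in\{0,1\}$. It uses columns
of width $O(s)$ nodes and $O(ks^2)$ layers, provided that these fit in the grid.
A register value $v$ appears in layer $z$ as $V=\beta^zv$. The data in a column
depend only on the schedule and on the instructions of that cell.
\end{proposition}

\begin{proof}
Let $g$ on the layer $x_d=0$ hold the initial values. Use velocities
$f=(e,-1)$, where $e$ is $0$, a signed coordinate vector, or half of one. Apart
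from the factor $\beta$, a site can then keep its value from the previous layer,
copy that of an adjacent site, or take their average. It takes their minimum if
$e$ depends on $a$, and their maximum if $e$ depends on $b$. In particular two
adjacent sites can exchange values in one layer. With a few scratch sites, an
instruction takes $O(s)$ layers: bring copies of the operands together, combine
them, and restore the order. A transfer takes $O(s)$ layers for each register.
\end{proof}

Since $\beta^z\ge e^{-2\lambda}$, the tolerance
$\epsilon_0:=e^{-2\lambda}/5$ determines all registers within $1/5$.

\begin{proposition}\label{p:bell}
Let $d\ge2$, $|\cB|=1$, $r\ge1$ and $(r\log n)^7\le cn$. Every solver for
Example~\ref{ex:2} with $r$ rounds, $B$ bits and tolerance $\epsilon_0$
satisfies $B\ge N/(r\log n)^{5d+2}$.
\end{proposition}

\begin{proof}
Repeat the proof of Theorem~\ref{t:eik} with Proposition~\ref{p:sl} in place of
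Proposition~\ref{p:embed}. We may take $\ell=\lfloor c_1n/(Tq^4)\rfloor$, which
is at least $q^2$. Then (PC) gives $B+1\ge c_2\ell^d/(qT)$, and the bound
follows for large $n$.
\end{proof}

\subsection{Max-min problems}

To match Proposition~\ref{p:upper}, we must show that a solver with few rounds
pays for a constant fraction of all the stages, whereas (PC) charges it for less
than one. We therefore replace the chain of pointers by a graph.

Consider a directed graph on $\{1,\dots,T\}$ whose edges $t'\to t$ satisfy
$t'<t$. Each vertex is owned by Alice or Bob, and every edge joins vertices with
different owners. Let $P(t)$ be the set of predecessors of $t$. The owner of $t$
holds a random function $F_t:Y^{P(t)}\to Y$. These functions are independent,
and each is \emph{$M$-wise uniform}: its values at any $M$ or fewer distinct
arguments are independent and uniform. The \emph{labels} are defined by
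\[
\omega_t=F_t\big((\omega_{t'})_{t'\in P(t)}\big).
\]

\begin{proposition}\label{p:label}
Consider a deterministic protocol with $J$ alternating messages and at most $B$
bits. Suppose that, with probability at least $2/3$, each player finds all the
labels of the vertices owned by the other. If
\begin{equation}\label{small}
JT^2\Big(\sqrt{M/|Y|}+2^{-M/2}\Big)\le\frac1{24},
\end{equation}
then some set of at most $12(B+T)/M$ vertices meets every directed path with
more than $J$ vertices.
\end{proposition}

\begin{proof}
Let $\Pi_j$ denote the first $j$ messages. The inputs that produce a given
$\Pi_j$ form a product set, so the two players' inputs remain independent
conditionally on $\Pi_j$. Put $\theta=(M|Y|)^{-1/2}$. Call $t$ \emph{known at
time $j$} if the true value of $\omega_t$ has conditional probability greater
than $\theta$, given $\Pi_j$ and the input of the player who does not own $t$.

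At time $0$ this probability is $1/|Y|\le\theta$, so no vertex is known. It does
not change when that player speaks, since the message is a function of what we
condition on. Thus a vertex can become known only through a message of its
owner. Also, the probability that some label is found correctly at the end
without being known at time $J$ is at most $T\theta$.

\emph{Step 1: few functions are disclosed.} Let $W_t$ list the functions
$F_{t'}$, $t'<t$, that have the same owner as $t$. Define
\[
R_{j,t}=\frac{\Prob(F_t=F\mid W_t,\Pi_j)}{\Prob(F_t=F)}\bigg|_{F=F_t},\qquad
Z=\{t:R_{J,t}>2^{M/2}\}.
\]
Conditioning on $(W_t,\Pi_J)$ and summing over $F$ gives
$\E[R_{j,t}/R_{J,t}]\le1$. Hence
\begin{equation}\label{light}
\Prob\big(R_{j,t}>2^M,\ t\notin Z\big)\le2^{-M/2}.
\end{equation}
Since $R_{0,t}=1$, we also have $\Prob(R_{J,t}<2^{-x})\le2^{-x}$, so the
negative part of $\log R_{J,t}$ has mean at most $2$. By the chain rule, the sum
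of $\E\log R_{J,t}$ over the vertices of one player is the mutual information
between that player's input and $\Pi_J$, which is at most $B$. It follows that
$\E|Z|\le4(B+T)/M$. Thus $|Z|\le12(B+T)/M$ with probability at least $2/3$.

\emph{Step 2: an undisclosed function cannot be skipped.} We claim that, for
every edge $t'\to t$ and every $j$,
\begin{equation}\label{skip}
\Prob\big(t\text{ known and }t'\text{ not known at time }j,\ R_{j,t}\le2^M\big)
\le3\sqrt{M/|Y|}.
\end{equation}
Suppose that Alice owns $t$, and condition on $(W_t,\Pi_j)$. Bob's input $X$ is
then independent of $F_t$, and it has the same law as it has given $\Pi_j$ and
all of Alice's input. The following are functions of $X$:
\begin{itemize}
\item the argument $\xi$ at which $F_t$ is evaluated;
\item the set $\Lambda$ of values of $\omega_t$ whose probability given
$(X,\Pi_j)$ exceeds $\theta$, so that $|\Lambda|\le1/\theta$;
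\item the event $E$ that $t'$ is not known at time $j$.
\end{itemize}
Since $\omega_{t'}$ is a coordinate of $\xi$, we have
$\Prob(E,\ \xi=\xi_0)\le\theta$ for every $\xi_0$.

For a fixed function $F$, say that $X$ \emph{succeeds} if $E$ holds and
$F(\xi)\in\Lambda$. Let $\pi(F)$ be the probability of success. Draw $M$
independent copies of $X$. Given the earlier copies, each one succeeds with a
new argument with probability at least $\pi(F)-M\theta$. So all succeed, with
distinct arguments, with probability at least $(\pi(F)-M\theta)_+^M$. If instead
$F$ is drawn independently from the unconditional law $\nu_0$ of $F_t$, then
$M$-wise uniformity bounds the probability of this event by $(\theta|Y|)^{-M}$.
Therefore
\[
\sum_F\nu_0(F)\,(\pi(F)-M\theta)_+^M\le(\theta|Y|)^{-M}.
\]
Let $\nu$ be the conditional law of $F_t$, restricted to $R_{j,t}\le2^M$. It has
mass at most one and satisfies $\nu\le2^M\nu_0$. H\"older's inequality gives
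\[
\sum_F\nu(F)\pi(F)\le M\theta+\frac2{\theta|Y|}=3\sqrt{M/|Y|}.
\]
The left side is the conditional probability of the event in \eqref{skip}, which
proves the claim.

\emph{Step 3: conclusion.} By \eqref{small}, the events in \eqref{light} and
\eqref{skip}, over all vertices, edges and $1\le j\le J$, have together with the
event of probability $T\theta$ a total probability of at most $1/6$. Hence there
is an outcome in which none of them occurs, the protocol is correct, and
$|Z|\le12(B+T)/M$. In this outcome each vertex $t$ first becomes known at some
time $j(t)\in\{1,\dots,J\}$. For an edge $t'\to t$ with $t\notin Z$ we have
$j(t')\le j(t)$. The inequality is strict because the two vertices have
different owners. A path that avoids $Z$ thus has at most $J$ vertices.
\end{proof}

We combine this with the depth-robust graphs of Erd\H os, Graham and Szemer\'edi
\cite{EGS}.
\begin{itemize}
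\item[\bf(DR)] There is $\gamma>0$ such that, for every large power of two $L$,
some acyclic directed graph with $L$ vertices and in-degrees $O(\log L)$ still
contains a path with at least $\gamma L$ vertices after any $\gamma L$ or fewer
vertices are deleted.
\end{itemize}

\begin{theorem}\label{t:mm}
Let $d\ge2$ and $|\cA|,|\cB|\ge2$. There is a constant $A$ with the following
property. Let $n$ be large, $h^3\le\epsilon\le\epsilon_0$, $r\ge1$ and
$r+S\le\sqrt n/\log^An$. The least number $B^*$ of bits of a solver for
Example~\ref{ex:2} with $r$ rounds and tolerance $\epsilon$ satisfies
\[
\frac{S}{r+S}\,\frac{N}{\log^An}\le B^*\le C\,\frac{S}{r+S}\,N\log^2n .
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{p:upper}. For the lower bound, Alice
simulates the subdomains with odd index in the direction $e_1$, and Bob the
others.

Choose a power of two $L\ge S$ of order $r+S$, large enough for (DR) and with
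$\gamma L>r$. Replace each vertex of the graph in (DR) by a vertex of Alice,
which receives the incoming edges, followed by a vertex of Bob, which emits the
outgoing ones. Call the result a \emph{component}. A set that meets all its
paths with more than $2r$ vertices has more than $\gamma L$ elements.

Let $Y$ be the set of binary words of length $\lceil10d\log n\rceil$. Put
\[
\ell=\big\lfloor n/(L\log^{A_1}n)\big\rfloor,\qquad M=\ell^d,
\]
where the constant $A_1$ is chosen below. If $A$ is large in terms of $A_1$,
then $\ell\ge2L$ and $\ell\ge\sqrt n$. Regard each argument in $Y^{P(t)}$ as an
element of a field of characteristic two whose size is between $|Y|$ and
$2^{O(\log^2n)}$. Let $F_t$ return the first $\log|Y|$ bits of the value of a
uniformly random polynomial of degree less than $M$. By interpolation, $F_t$ is
$M$-wise uniform. Its owner fixes one polynomial that represents it.

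The labels of a component can be computed by a mesh program on
$2\ell\times\ell\times\dots\times\ell$ cells, each player having one half. Store
every bit together with its complement. Minima and maxima then perform all
Boolean operations, and a transfer into a register set to $1$ is a copy. Each
half stores the labels computed so far, one per cell, which is possible since
$\ell\ge2L$. To compute $\omega_t$, broadcast the $O(\log L)$ labels of its
predecessors. Each of the $\ell^{d-1}$ cells of the owner evaluates and adds up
$\ell$ terms of the polynomial, whose coefficients are built into its
instructions. Sum the results along the axes, broadcast $\omega_t$, and store it
in both halves. Field operations and powers have Boolean circuits of size
$\log^{O(1)}n$. The program therefore has $\log^{O(1)}n$ registers per cell and
$L\ell\log^{O(1)}n$ steps, with exponents independent of $A_1$. Its schedule
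does not depend on the functions.

For large $A_1$, Proposition~\ref{p:sl} places this program in fewer than $n$
layers and in a lateral box of side at most $n/(4L)$ nodes. Along each of the
$S-1$ interface planes orthogonal to $e_1$ we can put $L^{d-2}$ disjoint such
boxes, each with its halves on the proper sides. This gives $Q=(S-1)L^{d-2}$
independent components and $T=2LQ\le n^d$ vertices. Each player can compute the
data of his or her threads, and a solution within $\epsilon_0$ reveals all the
labels to both.

By averaging, fix the random bits of the solver so that it succeeds with
probability at least $2/3$ over the functions. Condition \eqref{small} holds with
$J=2r$, since $|Y|\ge n^{10d}$ and $n\le M\le n^d$. Proposition~\ref{p:label}
gives $\gamma LQ\le12(B+2LQ)/M$. Hence
\[
B\ge cLQM\ge cSL^{d-1}\ell^d\ge\frac{SN}{(r+S)\log^An}
\]
when $A$ is large enough.
\end{proof}

\begin{remark}
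Fix $S$ and allow $m\log^{O(1)}n$ bits per round. Theorem~\ref{t:mm} gives
$r\ge h^{-1/2}/\log^{O(1)}(1/h)$. Conversely, take $\rho=\lceil\sqrt n\rceil$ in
Table~\ref{PHA} and spread the initial posting over $\rho$ rounds. By the proof
of Proposition~\ref{p:upper}, this uses $O(h^{-1/2}\log(1/h))$ rounds of
$O(m\log n)$ bits. An interface of thickness $\sqrt h$ therefore makes the
parallel Howard's algorithm optimal among all solvers for this class, up to
logarithmic factors.
\end{remark}

\begin{remark}
At tolerance $\epsilon_0h^2$, the lower bound of Theorem~\ref{t:mm} also holds
for a dynamics independent of $x$, a Lipschitz running cost and $g=0$. Let
$\cA$ be the set of pairs $a=(a_1,a_2)$ of vectors in $\{-1,0,1\}^{d-1}$, let
$\cB=\{1,2\}$, and put $f(a,b)=(a_b,-1)$. At each node declare some pairs
permitted, and let $l(x,a)$ be $0$ for these and $h$ for the others. These nodal
values have Lipschitz constant at most $1$. Permit only $(e,e')$ for a maximum,
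only $(e,e)$ and $(e',e')$ for a minimum or a copy, and nothing to create an
initial value $1$. By induction on the layer, $V=0$ where the Boolean program
has a $0$, and $V\ge\beta^zh^2$ where it has a $1$. The rest of the proof is
unchanged.
\end{remark}

\section{Conclusions}

The cost of passing information between subdomains is a property of the discrete
equation. For the three-dimensional upwind eikonal scheme, no transmission
condition or coarse correction of interface size gives a linear rate that is
uniform in the mesh and in the slowness. For discounted max-min schemes with
bounded data, thickening the interface in the parallel Howard's algorithm is
already optimal up to logarithmic factors. These are worst-case results, and
they are compatible with fast convergence for a fixed smooth problem.

Three questions remain open. We have not determined the best exponent in
Remark~\ref{r:cons}. For Lipschitz slowness we have proved P-hardness, but no
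unconditional bound on rounds. Finally, our eikonal construction moves registers
around each other and so needs three dimensions. We do not know whether the
five-point scheme in the plane admits a solver with polylogarithmically many
rounds of interface size.

\begin{thebibliography}{99}

\bibitem{ACK} S. Assadi, Y. Chen, S. Khanna, Polynomial pass lower bounds for
graph streaming algorithms, \emph{Proc. STOC} (2019), 265--276.

\bibitem{BMZ} O. Bokanowski, S. Maroso, H. Zidani, Some convergence results for
Howard's algorithm, \emph{SIAM J. Numer. Anal.} 47 (2009), 3001--3026.

\bibitem{CCFP} S. Cacace, E. Cristiani, M. Falcone, A. Picarelli, A patchy
dynamic programming scheme for a class of Hamilton--Jacobi--Bellman equations,
\emph{SIAM J. Sci. Comput.} 34 (2012).

\bibitem{CFLS} F. Camilli, M. Falcone, P. Lanucara, A. Seghini, A domain
decomposition method for Bellman equations, \emph{Contemp. Math.} 180 (1994).

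\bibitem{CV} A. Chacon, A. Vladimirsky, A parallel Heap-Cell Method for Eikonal
equations, arXiv:1306.4743.

\bibitem{DNW} C. Dwork, M. Naor, H. Wee, Pebbling and proofs of work,
\emph{Proc. CRYPTO} (2005).

\bibitem{EGS} P. Erd\H os, R. L. Graham, E. Szemer\'edi, On sparse graphs with
dense long paths, \emph{Comput. Math. Appl.} 1 (1975), 365--369.

\bibitem{Festa} A. Festa, Domain decomposition based parallel Howard's
algorithm, arXiv:1407.5044.

\bibitem{GKR} S. Goldwasser, Y. T. Kalai, G. N. Rothblum, Delegating
computation: interactive proofs for muggles, \emph{J. ACM} 62 (2015).

\bibitem{LFKN} C. Lund, L. Fortnow, H. Karloff, N. Nisan, Algebraic methods for
interactive proof systems, \emph{J. ACM} 39 (1992), 859--868.

\bibitem{MMV} M. Mahmoody, T. Moran, S. Vadhan, Publicly verifiable proofs of
sequential work, \emph{Proc. ITCS} (2013).

\bibitem{MYZ} X. Mao, G. Yang, J. Zhang, Gadgetless lifting beats round
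elimination: improved lower bounds for pointer chasing, \emph{Proc. ITCS}
(2025); arXiv:2411.10996.

\bibitem{NW} N. Nisan, A. Wigderson, Rounds in communication complexity
revisited, \emph{SIAM J. Comput.} 22 (1993), 211--219.

\bibitem{PT} C. H. Papadimitriou, J. N. Tsitsiklis, The complexity of Markov
decision processes, \emph{Math. Oper. Res.} 12 (1987), 441--450.

\bibitem{RT} E. Rouy, A. Tourin, A viscosity solutions approach to
shape-from-shading, \emph{SIAM J. Numer. Anal.} 29 (1992), 867--884.

\bibitem{SS} M. Scquizzato, F. Silvestri, Communication lower bounds for
distributed-memory computations, \emph{Proc. STACS} (2014).

\bibitem{Se} J. A. Sethian, A fast marching level set method for monotonically
advancing fronts, \emph{Proc. Natl. Acad. Sci. USA} 93 (1996), 1591--1595.

\bibitem{Sh} I. F. Shihab, Locality, not spectral mixing, governs direct
propagation in distributed offline dynamic programming, arXiv:2604.18615.

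\bibitem{SCKD} E. Solomonik, E. Carson, N. Knight, J. Demmel, Tradeoffs between
synchronization, communication, and work in parallel linear algebra
computations, Technical Report UCB/EECS-2014-8 (2014).

\bibitem{Sun} M. Sun, Domain decomposition algorithms for solving
Hamilton--Jacobi--Bellman equations, \emph{Numer. Funct. Anal. Optim.} 14
(1993).

\bibitem{Ts} J. N. Tsitsiklis, Efficient algorithms for globally optimal
trajectories, \emph{IEEE Trans. Automat. Control} 40 (1995), 1528--1538.

\bibitem{YS} J. Yang, F. Stern, A highly scalable massively parallel fast
marching method for the Eikonal equation, \emph{J. Comput. Phys.} 332 (2017).

\bibitem{Ye} A. Yehudayoff, Pointer chasing via triangular discrimination,
\emph{Combin. Probab. Comput.} 29 (2020).

\end{thebibliography}

\end{document}
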